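\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{conj}{Conjecture}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\tO}{\widetilde O}
\newcommand{\cF}{\mathcal F}

\title{The Polynomial-Time Minimax Rate of\\ High-Dimensional Mean Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimating a conditional mean from heavy-tailed, skewed and heteroscedastic data calls for a compromise between robustness and bias. The RA-Lasso of Fan, Li and Wang makes it through a Huber loss with a diverging threshold, and with light-tailed covariates it loses nothing in rate. How accurate can a computationally feasible estimator be when the covariates have only two moments? Let $\eta=s\log p/n$, where $s$ is the sparsity. Under a small-ball condition, we show that the RA-Lasso with standardized columns has error of order $\eta^{1/2-1/(2k)}$ if the errors have a bounded conditional $k$th moment, and $\eta^{1/2-1/k}$ if they have a bounded unconditional one. Exhaustive search attains $\eta^{1/2}$ whenever $k\ge2$. Nevertheless, under the partite hypergraph planted clique conjecture, no polynomial-time estimator improves either exponent, for $n$ below $s^{5/3}$ and $s^{3/2}$, respectively. In particular, if only the variance of the error is bounded, no polynomial-time estimator converges at any polynomial rate. For low-degree procedures we prove, without a conjecture, that the first exponent is the testing limit for all $n$ between $s$ and $s^2$. Once $n$ is of order $s^2\log p$, linear programming attains $\eta^{1/2}$. The lower bounds concern a correctly specified model, uncontaminated data and a fixed confidence level.
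\end{abstract}

\section{Introduction}

Data sets with far more variables than observations are now routine, and heavy tails are common in both their responses and their covariates. Penalized quantile and least absolute deviation regression (Belloni and Chernozhukov, 2011; Wang, 2013) tolerate heavy-tailed errors. Their target, however, is a conditional quantile, which can be far from the conditional mean when the errors are skewed and depend on the covariates.

Fan, Li and Wang (2014) asked how the mean regression can be estimated in high dimension when only a second moment is available. Their RA-Lasso combines an $L_1$ penalty with the loss of Huber (1964), and lets the threshold of the loss diverge so that its bias vanishes. For sub-Gaussian covariates it has the rate $\sqrt{s\log p/n}$, which is optimal under light tails (Raskutti et al., 2011). They also stressed that a guarantee should apply to an estimator that can actually be computed. Sun et al.\ (2020) extended the method to errors of infinite variance.

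Later work weakened the assumption on the covariates in two ways. Computable estimators were obtained under four moments by truncating the data or robustifying the gradient (Fan et al., 2021; Liu et al., 2019; Sasai and Fujisawa, 2024), and recently under any number of moments above two in all sparse directions (Zhou et al., 2026). Without regard to computation, median-of-means procedures attain the light-tail rate (Lugosi and Mendelson, 2019; Lecu\'e and Lerasle, 2020), and Depersin (2020) showed that two moments of the covariates and of the score suffice under a small-ball condition.

This leaves the original question open in its plainest form. If the covariates and the error have second moments and nothing more, what accuracy can be achieved in polynomial time? Is the bias of the Huber loss a defect of that loss, or a price that every feasible method must pay?

We show that it is such a price, and we determine its size. Table~\ref{tab} summarizes the results. The RA-Lasso with standardized columns attains the exponents in the middle column. They are smaller than the minimax exponent, but under a standard hardness conjecture no polynomial-time estimator does better. The case $k=2$ of the last row is the most striking: the light-tail rate is statistically attainable, while no polynomial-time estimator can guarantee even an error of $\sigma/\log^2n$. For $s$ close enough to $n$, this remains true when each covariate has any fixed number of moments. There is no loss when the errors are conditionally symmetric, or independent of centered covariates. The obstacle therefore comes from skewed errors whose law depends on the covariates, the setting that motivated the RA-Lasso.

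\begin{table}[h]
\centering
\begin{tabular}{l|ccc}
\hline\hline
 & Unlimited & Polynomial time, & Polynomial time,\\
Errors & computation & small $n$ & $n\gtrsim s^2\log p$\\
\hline
Symmetric or independent & $1/2$ & $1/2$ & $1/2$\\
$\E(|\epsilon|^k\mid\bx)\le\sigma^k$ & $1/2$ & $1/2-1/(2k)$ & $1/2$\\
$\E|\epsilon|^k\le\sigma^k$ & $1/2$ & $1/2-1/k$ & $1/2$\\
\hline\hline
\end{tabular}
\caption{Optimal exponent of $s\log p/n$ in the $L_2$ error, for $k\ge2$. Small $n$ means $n$ below $s^{5/3}$ in the second row (below $s^2$ for low-degree tests) and below $s^{3/2}$ in the third.}\label{tab}
\end{table}

Computational barriers in sparse regression are known for ill-conditioned designs (Zhang et al., 2014; Kelner et al., 2024; Buhai et al., 2024) and for adversarially corrupted samples (Brennan and Bresler, 2020; Liu and Novikov, 2024). In our setting every observation follows the model, and the same designs are easy under symmetric errors. Our reduction uses the Gaussianization of Ma and Wu (2015) and the rotation technique of Brennan and Bresler (2020). It has two new ingredients. The first turns outliers into genuine observations by changing a few covariate entries and concealing the change. The second is a cascade that cancels the signal at every scale of the response.

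The rest of the paper is arranged as follows. Section~\ref{s2} defines the estimator and bounds its error. Section~\ref{s3} gives the matching lower bounds. Section~\ref{s4} shows that more computation or more data restores the light-tail rate. Section~\ref{s5} contains the proofs.

\section{Standardized RA-Lasso estimator}\label{s2}

We observe i.i.d.\ pairs $(\bx_i,y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,n$, with $p\ge n$ and
\begin{equation}\label{model}
y_i=\bx_i^T\bb^*+\epsilon_i,\qquad \E(\epsilon_i\mid\bx_i)=0,
\end{equation}
where $\bb^*$ has at most $s$ nonzero entries. The law of $\epsilon$ may depend on $\bx$. We use one of the first two conditions below, together with the last two.
\begin{itemize}\itemsep0pt
\item[(C1)] $\E|\epsilon|^k\le\sigma^k$, where $k\ge2$.
\item[(C1$'$)] $\E(|\epsilon|^k\mid\bx)\le\sigma^k$ almost surely, where $k>1$.
\item[(C2)] $\max_j\E|x_j|^m\le1$. Unless stated otherwise, $m=2$.
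\item[(C3)] $P(|\bx^T\bv|\ge\kappa_l\|\bv\|_2)\ge\kappa_0$ for all $\bv\in\mathbb R^p$, where $\kappa_l,\kappa_0>0$.
\end{itemize}
Condition (C3) is the small-ball condition of Mendelson (2015). In Sections~\ref{s2} and~\ref{s4} we fix $\delta\in(0,1)$, and positive constants $c,C,c_1,C_1,\dots$ depend only on $k,\kappa_0,\kappa_l,\delta$. We write $\Pn$ for the sample average, $X$ for the design matrix, and
\[
\lambda_0=\sqrt{\frac{\log p}{n}},\qquad \eta=s\lambda_0^2,\qquad
w_j=\max\{1,(\Pn x_j^2)^{1/2}\},\qquad \|\bb\|_w=\sum_jw_j|\beta_j| .
\]
Let $\ell_\alpha(u)=u^2$ for $|u|\le\alpha^{-1}$ and $\ell_\alpha(u)=2\alpha^{-1}|u|-\alpha^{-2}$ otherwise. The standardized RA-Lasso is any solution of the convex program
\begin{equation}\label{ra}
\widehat\bb\in\argmin_{\bb}\ \Pn\ell_\alpha(y-\bx^T\bb)+\lambda_n\|\bb\|_w,
\qquad \lambda_n=96\lambda_0/\alpha .
\end{equation}
Weighting by column norms is customary, and here it is needed. Unweighted $L_1$ methods can fail under weak moments (Lecu\'e and Mendelson, 2017), whereas Oliveira (2016) found that normalization restores restricted eigenvalues under four moments. The next two lemmas show that two moments are enough for the weights to absorb the large entries of $X$.

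\begin{lem}\label{l1}
Assume (C2), and let $(\bx_i,\xi_i)$ be i.i.d.\ with $|\xi_i|\le1$. With probability at least $1-3p^{-2}$, for all $j$,
\[
\Pn|x_j|I(|x_j|>1/\lambda_0)\le3\lambda_0w_j,\qquad |(\Pn-\E)\xi x_j|\le12\lambda_0w_j .
\]
\end{lem}

\begin{lem}\label{l2}
Assume (C2) and (C3), and let $(\bx_i,H_i)$ be i.i.d.\ with $H_i\in\{0,1\}$ and $P(H_i=0)\le\kappa_0/2$. There is $c_1$ such that, with probability at least $1-3p^{-2}-e^{-cn}$,
\[
\Pn H\min(|\bx^T\bv|,\kappa_l)\ge\kappa_0\kappa_l/4
\quad\text{for all $\bv$ with $\|\bv\|_2=1$ and $\lambda_0\|\bv\|_w\le c_1$.}
\]
\end{lem}

\begin{thm}\label{t1}
Assume (C2), (C3), $\eta\le c$ and $\sigma\alpha\le c$. Each of the following holds with probability at least $1-\delta$.
\begin{itemize}\itemsep0pt
\item[(a)] Under (C1$'$), $\|\widehat\bb-\bb^*\|_2\le C\{\sigma(\sigma\alpha)^{k-1}+\sqrt\eta/\alpha\}$. For $\sigma\alpha=c\eta^{1/(2k)}$ this is $O(\sigma\eta^{1/2-1/(2k)})$.
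\item[(b)] Under (C1), $\|\widehat\bb-\bb^*\|_2\le C\{\sigma(\sigma\alpha)^{k/2-1}+\sqrt\eta/\alpha\}$. For $\sigma\alpha=c\eta^{1/k}$ this is $O(\sigma\eta^{1/2-1/k})$.
\item[(c)] If $\E|\epsilon|\le\sigma$ and $\E\{\ell_\alpha'(\epsilon)\bx\}=0$, then $\|\widehat\bb-\bb^*\|_2\le C\sqrt\eta/\alpha$. For $\sigma\alpha=c$ this is $O(\sigma\eta^{1/2})$.
\end{itemize}
\end{thm}

Two comparisons with Fan, Li and Wang (2014) are useful.
\begin{enumerate}
\item The first term in (a) is their approximation error $O(\alpha^{k-1})$. With sub-Gaussian covariates their estimation error is free of $\alpha$, so the bias can be made negligible. Here the estimation error grows like $1/\alpha$, and the two terms have to be balanced.
\item Part (c) applies when $\epsilon$ is symmetric given $\bx$, and when $\epsilon$ is independent of a centered $\bx$. In both cases the light-tail rate needs only two moments of the covariates.
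\end{enumerate}

\section{Optimality among polynomial-time estimators}\label{s3}

The factor $1/\alpha$ in Theorem~\ref{t1} might appear to come from a crude analysis. We now show that no feasible method avoids the resulting rates.

Take $K$ disjoint parts of $Q$ vertices each. Under $H_0$, every set of $d$ vertices is a hyperedge independently with probability $1/2$. Under $H_1$, one vertex is also chosen uniformly from each part, and all $d$-subsets of this \emph{clique} are made hyperedges.

\begin{conj}\label{hpc}
Fix $d\ge3$ and $c>0$. Along any sequence with $K\to\infty$ and $Q\ge K^{1+c}$, no randomized polynomial-time test of $H_0$ against $H_1$ has both error probabilities eventually below $1/3$.
\end{conj}

This is a weak form of the $k$-partite hypergraph planted clique conjecture of Brennan and Bresler (2020, Conjecture~2.3), which asserts hardness whenever $K=o(Q)$. As usual in such reductions, arithmetic on real numbers and sampling of normal and uniform variables have unit cost. An estimator \emph{attains accuracy $r_n$} under given conditions if, for all large $n$, we have $P(\|\widehat\bb-\bb^*\|_2\le r_n)\ge3/4$ for every law satisfying \eqref{model} and those conditions. It may use $s$ and all constants in the conditions.

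\begin{thm}\label{t2}
Assume Conjecture~\ref{hpc}. Let $s=\lceil n^\gamma\rceil$ with $\gamma<1$, let $\iota>0$, and let $\kappa_0,\kappa_l$ be below a constant depending only on $m$. Let $p=\lceil n^{C}\rceil$, where $C$ is any sufficiently large constant.
\begin{itemize}\itemsep0pt
\item[(a)] Let $k>1$, $m=2$ and $\gamma>3/5$. Under (C1$'$), (C2) and (C3), no polynomial-time estimator attains accuracy
\[\sigma n^{-\iota}(s/n)^{1/2-1/(2k)}.\]
\item[(b)] Let $k\ge2$, $m\ge2$ and $\gamma>1-2/(3m)$. Under (C1), (C2) and (C3), no polynomial-time estimator attains accuracy
\[\sigma n^{-\iota}(s/n^{2-2/m})^{1/2-1/k}.\]
If $k=2$, none attains accuracy $\sigma/\log^2n$.
\end{itemize}
\end{thm}

For $m=2$, both parts match Theorem~\ref{t1} up to an arbitrarily small power of $n$.

The mechanism is easiest to see for (C1$'$) with $k=2$. Let $a\approx\sqrt{n/s}$ and $r=a^{-1/2}$. In an ordinary row, $\bx^T\bb^*=\pm r$, and the response is $\pm ra$ with probability $1/a$ and zero otherwise. About $s$ further rows have responses of the same size, but covariates that point the opposite way with leverage $a$. They cancel the marginal association between $y$ and each covariate. These rows would be outliers, except that one relevant entry of order $\sqrt n$ moves each of them exactly onto the regression plane. A column needs about one such entry, which a second moment allows. Many irrelevant columns contain similar entries by chance, so the relevant ones do not stand out.

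A direct analysis of this example covers the whole range $n<s^2$ and needs no conjecture. A statistic has \emph{column degree} at most $D$ if it is a sum of functions, each depending on the responses and on at most $D$ columns of $X$. This includes all polynomials of degree $D$ in the entries of $X$, even after each column has been truncated, ranked or studentized using the responses. Failure of such statistics is widely used as evidence of computational hardness (Hopkins, 2018; Kunisky, 2024).

\begin{thm}\label{t3}
Let $k>1$ and $s=2\lceil n^\gamma\rceil$ with $1/2<\gamma<1$. Let $\iota>0$ be small and $p\ge n^C$ with $C$ large. For large $n$ there are laws $P_0$ and $P_S$, indexed by the $s$-subsets $S$ of $\{1,\dots,p\}$, with the following properties.
\begin{itemize}\itemsep0pt
\item[(i)] They satisfy \eqref{model}, (C1$'$), (C2) and (C3) with absolute constants $\kappa_0,\kappa_l$, and $\E\bx\bx^T$ has condition number at most $6$.
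\item[(ii)] Under $P_0$, $\bb^*=0$. Under $P_S$, $\|\bb^*\|_2\ge\sigma n^{-\iota}(s/n)^{1/2-1/(2k)}$.
\item[(iii)] Let the subscripts $0$ and $1$ refer to $n$ observations from $P_0$ and from $P_S$ with $S$ uniform. Uniformly over statistics $f$ of column degree at most $n^\iota$,
\[|\E_1f-\E_0f|\le o(1)\{(\var_0f)^{1/2}+(\var_1f)^{1/2}\}.\]
\end{itemize}
\end{thm}

The two theorems have different scopes. Theorem~\ref{t2} covers all polynomial-time methods, but it rests on a conjecture, and its designs need not have a bounded largest eigenvalue, which (C2) and (C3) do not require. Theorem~\ref{t3} uses well-conditioned designs, but concerns a restricted class of tests. We do not determine the polynomial-time rate under (C1) for $n$ between $s^{3/2}$ and $s^2$.

\section{Recovering the light-tail rate}\label{s4}

Under (C1) with $k=2$, the score $\epsilon x_j$ can have infinite variance, so the bound of Depersin (2020) does not apply. However, \eqref{model} makes every bounded function of $\bx$ a valid instrument. We use this fact twice.

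First we put signs into Depersin's construction. Form $K=4\lceil C_1s\log p\rceil$ disjoint blocks of $\lfloor n/K\rfloor$ observations. Let $M_{\bv}(\bb)$ be a median of the block averages of $\sgn(\bx_i^T\bv)(y_i-\bx_i^T\bb)$. Let $\widetilde\bb$ be any $s$-sparse vector such that $M_{\bv}(\widetilde\bb)\le C_2\sigma\sqrt\eta$ for all $2s$-sparse $\bv$.

\begin{thm}\label{t4}
Assume (C1) with $k=2$, (C3) and $\eta\le c$. For suitable $C_1,C_2$, with probability at least $1-\delta$, $\widetilde\bb$ exists and $\|\widetilde\bb-\bb^*\|_2\le C\sigma\sqrt\eta$.
\end{thm}

The barriers of Section~\ref{s3} are therefore computational. With more data, suitable instruments can be found by linear programming. Let $\kappa=1/(\kappa_0\kappa_l)$. Using $X$ alone, find $Z\in[-\kappa,\kappa]^{n\times p}$ such that
\begin{equation}\label{lp}
|(Z^TX/n)_{jl}-I(j=l)|\le12\kappa\lambda_0w_l\quad\text{for all }j,l,
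\end{equation}
and take $Z=0$ if there is none. Let $\check\bb$ minimize $\|\bb\|_w$ subject to $\|Z^T(\mathbf y-X\bb)/n\|_\infty\le C_3\sigma\lambda_0$. This is a Dantzig selector (Cand\`es and Tao, 2007) with a designed contrast matrix, in the spirit of Juditsky and Nemirovski (2011) and Javanmard and Montanari (2014).

\begin{thm}\label{t5}
Assume (C1) with $k=2$, (C2), (C3) and $s^2\log p\le cn$. For suitable $C_3$, with probability at least $1-\delta$,
\[\|\check\bb-\bb^*\|_\infty\le C\sigma\lambda_0,\qquad\|\check\bb-\bb^*\|_2\le C\sigma\sqrt\eta .\]
\end{thm}

\section{Proofs}\label{s5}

\begin{proof}[\textbf{Proof of Lemma~\ref{l1}}]
The number $N_j$ of $i$ with $|x_{ij}|>1/\lambda_0$ is binomial with mean at most $\log p$. Hence $P(N_j>5\log p)\le p^{e-1-5}\le p^{-3}$. By the Cauchy--Schwarz inequality, the first average is at most $w_j\sqrt{N_j/n}$, which gives the first claim.

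Put $\tilde x_j=x_jI(|x_j|\le1/\lambda_0)$. Bernstein's inequality gives $|(\Pn-\E)\xi\tilde x_j|\le7\lambda_0$ with probability at least $1-2p^{-3}$, and $\E|x_j-\tilde x_j|\le\lambda_0$. Add the three bounds, use $w_j\ge1$, and take a union over $j$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{l2}}]
The vectors in question lie in the nonrandom set $\mathcal V=\{\|\bv\|_2=1,\ \lambda_0\|\bv\|_1\le c_1\}$. Let $f_{\bv}=H\min(|\tilde\bx^T\bv|,\kappa_l)$. By (C3) and $\E|x_j-\tilde x_j|\le\lambda_0$, we have $\E f_{\bv}\ge\kappa_0\kappa_l/2-c_1$ on $\mathcal V$. With independent signs $e_i$, symmetrization, contraction and Bernstein's maximal inequality give
\[
\E\sup_{\mathcal V}|(\Pn-\E)f_{\bv}|\le\frac{4c_1}{\lambda_0}\E\Big\|\frac1n\sum_ie_iH_i\tilde\bx_i\Big\|_\infty\le Cc_1 .
\]
By the bounded differences inequality, the supremum exceeds its mean by $\kappa_0\kappa_l/8$ with probability at most $e^{-n\kappa_0^2/32}$. By Lemma~\ref{l1}, replacing $\tilde\bx$ with $\bx$ changes $\Pn f_{\bv}$ by at most $3\lambda_0\|\bv\|_w\le3c_1$. Take $c_1$ small.
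\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t1}}]
Write $\tau=1/\alpha$, $\psi=\ell_\alpha'/2$ and $h(u)=\min(u^2,\tau|u|/2)$. Since $\ell_\alpha$ is convex with second derivative $2$ on $(-\tau,\tau)$,
\begin{equation}\label{breg}
\ell_\alpha(\epsilon-u)-\ell_\alpha(\epsilon)\ge-2\psi(\epsilon)u+I(|\epsilon|\le\tau/2)h(u).
\end{equation}
We move the bias of $\psi(\epsilon)$ onto the observations where the loss has curvature. Let
\[
\nu=\E\{|\epsilon|I(|\epsilon|>\tau/2)\mid\bx\},\qquad G=I(\nu\le\tau/16),\qquad H=G\,I(|\epsilon|\le\tau/2).
\]
By \eqref{model}, $|\E\{\psi(\epsilon)\mid\bx\}|\le\nu$. When $G=1$ we have $\E(H\mid\bx)\ge7/8$, and we put $b=\E\{\psi(\epsilon)\mid\bx\}/\E(H\mid\bx)$, so that $|b|\le2\nu$. Otherwise put $b=0$. Then $\xi=G\psi(\epsilon)-Hb$ satisfies $|\xi|\le2\tau$ and $\E\xi\bx=0$.

If $G=1$, then $2|bu|\le h(u)/2+8\nu^2$ for all $u$. If $G=0$, the left side of \eqref{breg} is at least $-2\tau|\epsilon|$. Therefore
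\begin{equation}\label{key}
\ell_\alpha(\epsilon-u)-\ell_\alpha(\epsilon)\ge-2\xi u+\tfrac12Hh(u)-R,\qquad R=8G\nu^2+2(1-G)\tau|\epsilon| .
\end{equation}
When $G=0$, $\E(|\epsilon|\mid\bx)\le\tau/2+\nu\le9\nu$. Thus $\E R\le288\rho^2$, where $\rho^2=\E\min(\nu^2,\tau\nu)\le\tau\sigma$. Under (C1$'$), $\nu\le\sigma^k(2/\tau)^{k-1}$, so $\rho\le C\sigma(\sigma\alpha)^{k-1}$. Under (C1), $\rho^2\le\tau\E\nu\le C\sigma^2(\sigma\alpha)^{k-2}$. In case (c), \eqref{key} holds instead with $\xi=\psi(\epsilon)$, $H=I(|\epsilon|\le\tau/2)$ and $R=0$, and we set $\rho=0$. In all cases $P(H=0)\le18\sigma/\tau\le\kappa_0/2$. It remains to prove the bound $C(\rho+\tau\sqrt\eta)$.

Let $S$ be the support of $\bb^*$. By the two lemmas and Markov's inequality, with probability at least $1-\delta$ the conclusion of Lemma~\ref{l2} holds and
\[
|2\Pn\xi x_j|\le\lambda_nw_j/2\ \text{ for all }j,\qquad\Pn R\le C\rho^2,\qquad\sum_{j\in S}w_j^2\le Cs .
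\]
If the objective in \eqref{ra} is no larger at $\bb^*+\bD$ than at $\bb^*$, then \eqref{key} yields
\begin{equation}\label{basic}
\tfrac12\Pn Hh(\bx^T\bD)+\tfrac12\lambda_n\|\bD\|_w\le\Pn R+2\lambda_n\|\bD_S\|_w\le C_0(\rho^2+\tau\sqrt\eta\|\bD\|_2).
\end{equation}
Let $d=M(\rho+\tau\sqrt\eta)$ with $M\ge1$ a large constant, and suppose $\|\widehat\bb-\bb^*\|_2>d$. By convexity, \eqref{basic} holds for some $\bD$ with $\|\bD\|_2=d$, and its right side is then at most $2C_0d^2/M$. Since $\rho/\tau+\sqrt\eta\le2\sqrt c$, taking $c$ small after $M$ gives $\lambda_0\|\bD\|_w/d\le c_1$ and $\kappa_ld\le\tau/2$. The latter implies $h(u)\ge\min(|u|,\kappa_ld)^2$. Lemma~\ref{l2} and Jensen's inequality now give $\Pn Hh(\bx^T\bD)\ge(\kappa_0\kappa_ld/4)^2$. This contradicts \eqref{basic} when $M>64C_0/(\kappa_0\kappa_l)^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t2}}]
Decreasing $\iota$ strengthens the claim, so we take it small. Constants may depend on $k,m,\gamma,\iota$, and $\tO$ hides powers of $\log n$. Put
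\begin{gather*}
K=\lceil n^{1+\iota}/s\rceil,\qquad Q=\lceil Kn^{\iota/4}\rceil,\qquad L=\lfloor s/K\rfloor,\qquad s_1=KL,\\
B=\lceil n^{1-2/m+\iota}\rceil,\qquad\pi_*=sn^{2/m-2-2\iota}.
\end{gather*}
Let $V=\pi_*^{-1/2}$ in case (a) and $V=\pi_*^{-1}$ in case (b). The assumptions on $\gamma$ give, for small $\iota$ and large $n$,
\begin{equation}\label{par}
s/2\le s_1\le s,\qquad B\le L,\qquad QV+n/K+1/\pi_*=O(sn^{-\iota}).
\end{equation}
We first build a one-dimensional regression, and then hide it in a direction determined by the clique.

\medskip\noindent\emph{Step 1: a one-dimensional model.}
A row belongs to class $\ell$ with probability $\omega_\ell$. The class specifies a number $A\ge1$ and the law of a centered Gaussian pair $(\mu,y_0)$. Given the class, an independent coin $F\in\{0,1\}$ has mean $1/(1+A)$. Set $u=\mu$ if $F=0$ and $u=-A\mu$ if $F=1$. Averaged over the coin alone, $u$ has mean $0$ and variance $A\mu^2$. Let $t=u+g_0$, with $g_0$ an independent standard normal.

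One class is \emph{terminal}. It has parameters $a\ge2$ and $b>0$, and with independent standard normals $Z_1,Z_2$ it is defined by
\[
\mu=\frac{\sqrt{a^2-1}\,Z_1-Z_2}{A},\qquad y_0=bZ_1+2rZ_2,\qquad\zeta=\big(b/r+\sqrt{a^2-1}\big)Z_1 .
\]
Here $r\in(0,1)$ will be the signal size. Let $T$ indicate that the row is terminal and $F=1$, let $\pi=\E T$, and put
\[\epsilon_0=y_0-r(t+T\zeta).\]
Let $\varsigma^2$ be the variance of $u$ given the class and the coin, and let $\cF$ be generated by $t$, $T$, $TZ_1$ and $(1-T)\varsigma$. We arrange that $\E(\epsilon_0\mid\cF)=0$.

On $\{T=1\}$ we have $\epsilon_0=r(Z_2-g_0)$, which is independent of $(Z_1,Z_2+g_0)$, as required. Given $T=0$ and $\varsigma$, the variable $t$ is $N(0,1+\varsigma^2)$ and independent of the class and the coin. By Gaussian conditioning, it is therefore enough that
\begin{equation}\label{bal}
\E(y_0u\mid T=0,\varsigma)=r(1+\varsigma^2).
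\end{equation}
Let $\Gamma_\ell=\E\{y_0u\,I(\text{class }\ell,\ F=0)\}$. The same expectation with $F=1$ is $-\Gamma_\ell$. For the terminal class, $\Gamma_\ell=\pi(b\sqrt{a^2-1}-2r)$.

\emph{Case (a).} Let $a=\pi_*^{-1/2}$ and $r=a^{1/k-1}/\log n$. The terminal class has probability $1/a$ and $A=a$, so $\pi=1/\{a(a+1)\}$. The only other class has $A=1$, $\mu\sim N(0,1)$ and $y_0=0$. Then $\varsigma=1$ on $\{T=0\}$, and \eqref{bal} holds with $b=2r/(\pi\sqrt{a^2-1})=O(ra)$. Given $T=0$ and $t$, the terminal class has probability at most $2/a$. Hence, on $\{T=0\}$,
\[\E(|y_0|^k\mid\cF)\le Ca^{-1}(ra)^k(1+|t|)^k=C(1+|t|)^k/\log^kn .\]
It follows that $\E(|\epsilon_0|^k\mid\cF)\le C$ outside the event $\mathcal E=\{T=0,\ |t|>\log n\}\in\cF$, which has probability $o(1/n)$. Also $\E|y_0|^k\le C$.

\emph{Case (b).} Let $J=\lceil\log_4(1/\pi_*)\rceil$ and $r=\pi_*^{1/2-1/k}/\log^{3/2}n$. The classes are $\ell=0,\dots,J$, with $\omega_\ell=\omega_04^{-\ell}$, $A=2$ and $\mu\sim N(0,4^\ell)$. Class $J$ is terminal, with $a=2^{J+1}$. For $\ell<J$, let $y_0=c_\ell\mu$, so that $\Gamma_\ell=2\omega_0c_\ell/3$.

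The event $\{T=0,\ \varsigma=2^\ell\}$ consists of class $\ell$ with $F=0$ and class $\ell-1$ with $F=1$. Its probability $q_\ell$ is at most $2\omega_\ell$. Thus \eqref{bal} becomes
\[\Gamma_\ell-\Gamma_{\ell-1}=rq_\ell(1+4^\ell),\quad0\le\ell\le J,\qquad\Gamma_{-1}=0 .\]
The right side is at most $4r$. The recursion determines $c_\ell=O(rJ)$ and $b=O(rJ2^J)$. Given class $\ell$ and the coin, $y_0$ and $\epsilon_0$ are centered normal with standard deviation $O(rJ2^\ell)$. Therefore
\[\E|y_0|^k+\E|\epsilon_0|^k\le C(rJ)^k\sum_{\ell\le J}2^{(k-2)\ell}\le Cr^kJ^{k+1}\pi_*^{1-k/2}\le C .\]

In both cases $\pi\asymp\pi_*$, $\E A\mu^2=\tO(1)$ and $\var\zeta=\tO(1/\pi_*)$. Within every class, $A\var\mu=O(V)$ and $A^2\var\mu=O(1/\pi_*)$.

\medskip\noindent\emph{Step 2: from the hypergraph to a Gaussian matrix.}
Fix $d_0$ with $K^{d_0}\ge L$. We start from a $(d_0+3)$-uniform hypergraph with $(d_0+3)K$ parts of size $Q$. Conjecture~\ref{hpc} applies to it, and $n$ is polynomial in its size. Divide the parts into groups $R,R_1,R_2,U_1,\dots,U_{d_0}$ of $K$ parts each.

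Let $\theta=1/\log n$ and $f(z)=\min(2,e^{\theta z-\theta^2/2})$, and let $\phi$ be the standard normal density. For each set $e$ of $d_0+3$ vertices, use rejection sampling to draw $G_e$ with density proportional to $f\phi$ if $e$ is a hyperedge, and to $(2-f)\phi$ otherwise. The truncation in $f$ matters only for $z>(\log2)/\theta$. Hence, up to $o(1)$ in total variation, the $G_e$ are independent given the clique, with law $N(\theta,1)$ if $e$ lies in the clique and $N(0,1)$ otherwise. Under $H_0$ the clique is empty.

Fix $L$ distinct choices of one part from each of $U_1,\dots,U_{d_0}$. Each gives a \emph{box} of $Q^{d_0}$ vertex tuples. A \emph{column} is a pair $(l,\mathbf j)$ with $l$ a vertex of $R$ and $\mathbf j$ in a box. Columns with the same $l$ and the same box form a \emph{bundle}. Let $S$ be the set of columns all of whose vertices are in the clique. Under $H_1$, $|S|=s_1$, and a bundle contains one column of $S$ if $l$ is in the clique and none otherwise. Call bundles of the first kind \emph{planted}.

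For $l'\in R$ and a column $(l,\mathbf j)$, sum $G_e$ over the sets
\[
\begin{cases}
e=\{l',l,v_1\}\cup\mathbf j,\quad v_1\in R_1,&\text{if }l'<l,\\
e=\{l',l,v_2\}\cup\mathbf j,\quad v_2\in R_2,&\text{if }l'>l,\\
e=\{l,v_1,v_2\}\cup\mathbf j,\quad v_1\in R_1,\ v_2\in R_2,&\text{if }l'=l,
\end{cases}
\]
and normalize to unit variance. No $e$ is used twice. The mean vanishes unless $l'$ is in the clique and $(l,\mathbf j)\in S$. It is then $\theta\sqrt{K/Q}$ in the first two cases and $\theta_1=\theta K/Q$ in the third. Multiply the first two by $\sqrt{K/Q}$ and add independent normal noise to restore unit variance. We obtain a matrix
\[W=\theta_1\mathbf 1_{\mathcal C}\mathbf 1_S^T+(\text{i.i.d.\ standard normals}),\]
where $\mathcal C$ is the set of clique vertices in $R$.

\medskip\noindent\emph{Step 3: the regression data.}
Independently for $i=1,\dots,n$, draw a class and its Gaussian variables as in Step~1, and put $y_i=y_{0i}+Z_{0i}$ with a new standard normal $Z_{0i}$. Choose a part of $R$ uniformly. For each vertex $l$ of this part, toss a separate coin $F_{il}$ and let $U_{il}$ be the resulting value of $u$. Put $U_{il}=0$ for the other $l\in R$.

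Given the row variables and the chosen parts, the entries of $U$ are independent and centered. With probability $1-o(1)$, all $\mu_i$ are within $\log n$ standard deviations of zero. Then $U_{il}^2=\tO(1/\pi_*)$, and the variances in a row sum to $\tO(QV)$. By Bernstein's inequality, with probability $1-o(1)$ the variances in every column sum to $\tO(n/K+V)$. The matrix Bernstein inequality (Tropp, 2012) bounds $\|U\|^2$ by the sum of these three quantities, up to logarithmic factors. By \eqref{par}, with probability $1-o(1)$,
\[\|U\|^2=\tO(sn^{-\iota})\le\Lambda^2,\qquad\text{where }\Lambda=\theta_1\sqrt{s_1}.\]
On this event, take a new standard normal matrix $W'$ and form
\[X^0=UW/\Lambda+(I-UU^T/\Lambda^2)^{1/2}W' .\]
Off this event the output is arbitrary. Given the clique and the variables used to build $U$ and $\mathbf y$, the rows of $X^0$ are $\bg_i+u_i\bv$ with $\bg_i$ i.i.d.\ standard normal vectors. Here $\bv=\mathbf 1_S/\sqrt{s_1}$, and $u_i=U_{il}$ for the clique vertex $l$ in the part chosen by row $i$. Under $H_0$ the rows are just $\bg_i$.

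Next give each bundle a \emph{spike vector} in $\mathbb R^n$, initially zero. Whenever row $i$ is terminal and $F_{il}=1$, choose $B$ of the $L$ bundles of $l$ uniformly. Set their $i$th spike entry to $\sqrt{s_1}\zeta_i/B$, rounded to a multiple of $n^{-3}$.

Append dummy bundles of $Q^{d_0}$ standard normal columns until there are $\lfloor p/Q^{d_0}\rfloor$ bundles. Their spike vectors are i.i.d.\ from a law $\mathcal D$ with independent entries. An entry is zero with probability $1-n^{-m-1}$, and is otherwise uniform on the nonzero multiples of $n^{-3}$ in $[-n,n]$. Add each spike vector to every column of its bundle, permute the bundles uniformly, and fill up to $p$ columns with standard normals. The result is $X$. The construction takes polynomial time and does not use the clique.

\medskip\noindent\emph{Step 4: concealing the unwanted spikes.}
The spike vectors of the original unplanted bundles depend on the responses. We show that they can be replaced by independent draws from $\mathcal D$ at a cost of $o(1)$ in total variation.

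An entry of an original spike vector is set with probability $\varrho=\pi B/s_1\asymp n^{-1-\iota}$, independently over rows. Before rounding, its value is centered normal with variance $\tO(1/(B\varrho))$. There are polynomially many original bundles. So, with probability $1-o(1)$, each of their spike vectors has at most a constant number of nonzero entries, all in $[-n,n]$. Every such vector has $\mathcal D$-probability at least $n^{-C'}$, with $C'$ independent of $p$.

Condition on the clique, the row variables, the coins, the original spike vectors and the positions of the planted bundles. The Gaussian parts of all other bundles are i.i.d., so only the arrangement of their spike vectors matters. Suppose a given vector $\bz$ is placed at a uniform position among $M$, and the other positions hold draws from $\mathcal D$. Relative to $M$ draws $\bz_1,\dots,\bz_M$ from $\mathcal D$, the likelihood ratio is $M^{-1}\sum_jI(\bz_j=\bz)/\mathcal D(\bz)$. Its variance is at most $1/\{M\mathcal D(\bz)\}$. Replacing the vectors one at a time thus costs at most
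\[KQL\,\{n^{C'}/(\lfloor p/Q^{d_0}\rfloor-KQL)\}^{1/2},\]
which is $o(1)$ if $p$ is a large enough power of $n$.

\medskip\noindent\emph{Step 5: the resulting laws belong to the model.}
Up to $o(1)$ in total variation, the rows are now i.i.d.\ given the clique and the positions of the planted bundles. Under $H_0$, $\bx$ is independent of $y$, with $\E y=0$ and $\E|y|^k\le C$. So \eqref{model} holds with $\bb^*=0$.

Under $H_1$, $\bx=\bg+u\bv+(\text{spikes})$, and we are in the setting of Step~1 with $g_0=\bg^T\bv$. Exactly $BT$ columns of $S$ receive a spike, so
\[\bx^T\bv=t+T\zeta+O(n^{-2}).\]
Moreover, $\bx$ is a function of $\cF$-measurable variables and of variables independent of $(\cF,y_0,Z_0)$, namely $\bg-g_0\bv$, the choice of bundles and the dummy spikes. Put $\bb^*=r\bv$ and replace $y$ by $\bx^T\bb^*+\epsilon_0+Z_0$. This shifts the normal variable $Z_0$ by $O(n^{-2})$ and so costs $O(n^{-2})$ per row in total variation. In case (a), also set $\epsilon_0=0$ on $\mathcal E$, at a cost of $o(1/n)$ per row. Now \eqref{model} holds exactly, with (C1$'$) in case (a) and (C1) in case (b), for a constant $\sigma$.

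Under both hypotheses, $\bx$ is a standard normal vector plus an independent vector, so (C3) holds with $\kappa_0=\kappa_l=1/2$. We have $\E|u/\sqrt{s_1}|^m=O((\pi_*s)^{-m/2})=o(1)$. A dummy spike entry has $m$th absolute moment at most $1/n$, and a planted one has $m$th absolute moment
\[\tO\big(\varrho(B\varrho)^{-m/2}\big)=\tO(n^{-\iota}).\]
Rescaling $\bx$ by a constant depending on $m$ gives (C2), and rescaling $y$ gives the prescribed $\sigma$. Then $\|\bb^*\|_2=c\sigma r$ under $H_1$, for a known constant $c$.

Each accuracy in the theorem is $o(\sigma r)$. If a polynomial-time estimator attained it, rejecting $H_0$ when $\|\widehat\bb\|_2>c\sigma r/2$ would have both error probabilities at most $1/4+o(1)$. This contradicts Conjecture~\ref{hpc}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t3}}]
The construction combines a planted set of poor expansion, as in Applebaum et al.\ (2010) and Dhawan et al.\ (2023), with a negatively spiked design, as in Kelner et al.\ (2024). The restriction to a likely event follows Bandeira et al.\ (2022).

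\medskip\noindent\emph{Step 1: the laws.}
Let $a=\lceil(n^{1+\iota}/s)^{1/2}\rceil$, $r=a^{1/k-1}$, $b=ra$, $\pi=1/(3a^2)$, $\bv=\mathbf 1_S/\sqrt s$ and $\bb^*=r\bv$. Write $x_j=g_j+\sqrt s\,h_j$, with $g_j=\pm1$ and a \emph{mark} $h_j\in\{0,\pm1,\pm2a\}$. Under $P_S$, the vector $\bg_S$ is uniform among sign vectors with sum zero, independently of everything else. Thus $\bx^T\bv=\sum_{j\in S}h_j$. Draw a uniform sign $z$ and one of three types. Marks in $S$ that are not mentioned are zero.
\begin{itemize}\itemsep0pt
\item With probability $1/3$, one uniform coordinate of $S$ has mark $z$. The response is $zb$ with probability $1/a$, and otherwise $0$.
\item With probability $\pi$, $a+1$ distinct uniform coordinates of $S$ are marked, the first $a$ with $-z$ and the last with $2az$. The response is $zb$.
\item With probability $2/3-\pi$, no coordinate of $S$ is marked. The response is $zb$ with probability $\omega$, and otherwise $0$.
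\end{itemize}
Choose $\omega$ so that $P(y\ne0)=2/(a+1)$, which gives $\omega\sim5/(2a)$. For $j\in S$ and either sign of the mark,
\[P(h_j=\pm1,\,y=b)=P(h_j=\pm1,\,y=-b)=\frac1{6sa},\qquad P(h_j=\pm1,\,y=0)=\frac{a-1}{6sa}.\]
Hence
\begin{equation}\label{match}
P_S(h_j=1\mid y)=P_S(h_j=-1\mid y)=q:=(a+1)/(6sa).
\end{equation}
For $j\notin S$, all $g_j$ and $h_j$ are independent of each other and of the rest. The sign $g_j$ is uniform, and $h_j$ takes each value $\pm1$ with probability $q$ and each value $\pm2a$ with probability $q'=\pi/(2s)$. Under $P_0$, all coordinates are of this kind, and $y$ has the same marginal law.

Given the type and the marks, $\E y=\bx^T\bb^*$ under $P_S$. The conditional $k$th moment of the error is bounded under both laws, because $b^k=a$. Under $P_S$, $\bv$ is an eigenvector of $\E\bx\bx^T$ with eigenvalue $1/3+\pi a^2=2/3$. Since $s\E h_j^2\le2$ and the coordinates in $S$ are exchangeable, all other eigenvalues lie in $[1,4]$.

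To check (C3), write a unit vector as $\theta\bv+\bz$ with $\bz\perp\bv$. One can generate $\bg_S$ from a uniform perfect matching of $S$, giving opposite random signs to each pair. This shows $\E(\bg^T\bz)^4\le12\|\bz\|_2^4$, while $\E(\bg^T\bz)^2\ge\|\bz\|_2^2$. By the Paley--Zygmund inequality and the symmetry of $\bg$, we have $|\bx^T(\theta\bv+\bz)|\ge\|\bz\|_2/2$ with probability at least $1/44$. This suffices if $\|\bz\|_2\ge1/20$. Otherwise use $P(|\bx^T\bv|=1)\ge1/3$ and $P(|\bx^T\bz|>1/2)\le1/25$. Under $P_0$ the covariance is a multiple of the identity, and the first argument applies to every direction. Rescaling $\bx$ and $y$ by constants gives (i) and (ii).

\medskip\noindent\emph{Step 2: small sets of columns.}
Fix $J\subset S$ with $1\le d=|J|\le n^\iota$. For one row, let $e=0$ if $J$ contains no nonzero mark, or just one and it is $\pm1$. Otherwise let $e$ be the number of nonzero marks in $J$. Under $P_S$, only the second type can give $e>0$. For small $\iota$, we have $n^{1+3\iota}\le s^2$ and $n^\iota d(a+1)/s\le1/2$. Also $a^2s\ge n^{1+\iota}$. Therefore
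\begin{equation}\label{exc}
\E_S\{n^{\iota e}I(e>0)\}\le\pi\Big\{\frac{n^\iota d}s+\sum_{i\ge2}\Big(\frac{n^\iota d(a+1)}s\Big)^i\Big\}\le\frac{Cd}n .
\end{equation}
In particular $\E_Se\le Cd/n$. Also $\E_0e\le d^2(2q+2q')^2+2dq'\le Cd/n$.

Let $e_J$ be the sum of $e$ over the $n$ rows. By \eqref{exc}, $P_S(e_J>3d/\iota)\le\exp(Cd)n^{-3d}$. So the event $\mathcal G$ that $e_J\le3|J|/\iota$ for all such $J\subset S$ has probability $1-o(1)$.

Let $\ell$ be the likelihood ratio of $P_S$ to $P_0$ for $(y,\mathbf h_J)$ in one row. By \eqref{match}, under either law the probability of an outcome with a single mark $h_j=\pm1$ equals $qP(y)-P(y,\,h_j=\pm1,\,e>0)$. The probability of an outcome with no mark is then determined by $P(y)$. It follows that $\ell\le2$ on $\{e=0\}$, and that
\[\E_0\{|\ell-1|I(e=0)\}\le3(\E_Se+\E_0e)\le Cd/n .\]
Thus $\E_0\{\ell^2I(e=0)\}\le1+Cd/n$. An outcome with $e>0$ has $P_0$-probability at least $(q')^e/\{2(a+1)\}\ge n^{-3e}$, so $\ell\le n^{3e}$ there. Consequently
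\[\E_0(\ell^2n^{-3e})\le1+Cd/n+P_S(e>0)\le1+C'd/n .\]

By the matching representation, a product of $i\le d$ distinct coordinates of $\bg_S$ has mean zero for odd $i$, and mean at most $(i-1)!!(2/s)^{i/2}$ in absolute value for even $i$. By Parseval's identity, the likelihood ratio of $\bg_J$ has second moment at most $1+\sum_{i\ge2}(2d/s)^i\le1+Cd/n$.

Let $L_J$ be the likelihood ratio of the responses and the columns in $J$, over all $n$ rows. By independence,
\begin{equation}\label{loc}
\E_0\{L_J^2I(e_J\le3d/\iota)\}\le n^{9d/\iota}\E_0(L_J^2n^{-3e_J})\le n^{9d/\iota}(1+Cd/n)^{2n}\le n^{10d/\iota}.
\end{equation}

\medskip\noindent\emph{Step 3: averaging over $S$.}
Let $L^S=I(\mathcal G)\,dP_S^n/dP_0^n$, and let $\bar L$ be its average over $S$. Under $P_0^n$ the columns are independent given $\mathbf y$. Let $\Pi_J$ be the orthogonal projections of the corresponding Hoeffding decomposition. Statistics of column degree at most $D$ lie in the sum of the ranges of $\Pi_J$ over $|J|\le D$.

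The function $L^S$ depends only on $\mathbf y$ and $X_S$, so $\Pi_JL^S=0$ unless $J\subset S$. For $J\subset S$ with $1\le|J|=d\le n^\iota$,
\[0\le\E_0(L^S\mid\mathbf y,X_J)\le L_JI(e_J\le3d/\iota).\]
Since $P(J\subset S)\le(s/p)^d$, \eqref{loc} gives
\[\sum_{1\le|J|\le n^\iota}\|\Pi_J\bar L\|^2\le\sum_{d\ge1}\big(s^2n^{10/\iota}/p\big)^d=o(1).\]
Also $\Pi_\emptyset\bar L=P_1(\mathcal G\mid\mathbf y)$, so $\|\Pi_\emptyset\bar L-1\|^2\le P_1(\mathcal G^c)=o(1)$.

Now let $f$ have column degree at most $n^\iota$, centered so that $\E_0f=0$. Then
\[|\E_1\{fI(\mathcal G)\}|=|\E_0\{f(\bar L-1)\}|\le o(1)(\var_0f)^{1/2}.\]
By the Cauchy--Schwarz inequality, $|\E_1\{fI(\mathcal G)\}-P_1(\mathcal G)\E_1f|\le\{P_1(\mathcal G^c)\var_1f\}^{1/2}$. These two bounds prove (iii).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t4}}]
Put $\gamma_0=C_2\sigma\sqrt\eta$ and $\sigma_i^2=\E(\epsilon_i^2\mid\bx_i)$. With probability at least $1-\delta/3$, $\sum_i\sigma_i^2\le3n\sigma^2/\delta$. Condition on such an $X$. At most $K/8$ blocks have $\sum\sigma_i^2>24n\sigma^2/(\delta K)$.

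For fixed $\bv$, in each other block the average of $\sgn(\bx_i^T\bv)\epsilon_i$ exceeds $\gamma_0$ in absolute value with probability at most $1/16$, by Chebyshev's inequality and for $C_2$ large given $C_1$. By Hoeffding's inequality, fewer than $K/8$ of them do so, except with probability $e^{-K/128}$. Counting the cells of a hyperplane arrangement on each support shows that the $2s$-sparse vectors produce at most $p^{Cs}$ sign patterns, with $C$ absolute. So for $C_1$ large, with conditional probability at least $1-\delta/3$, every such $\bv$ has fewer than $K/4$ blocks whose noise average exceeds $\gamma_0$ in absolute value. In particular, $\bb^*$ satisfies the constraints defining $\widetilde\bb$.

The sets $\{\bx:|\bx^T\bv|\ge\kappa_l\}$, with $\bv$ a $2s$-sparse unit vector, also have growth function at most $p^{Cs}$. Apply the Vapnik--Chervonenkis inequality to each union of $K/4$ blocks. Except with probability $C2^Kp^{Cs}e^{-cn}\le\delta/3$, each such set contains at least a fraction $\kappa_0/2$ of each such union. Hence, for every $2s$-sparse $\bv$, fewer than $K/4$ blocks have an average of $|\bx_i^T\bv|$ below $\kappa_0\kappa_l\|\bv\|_2/2$.

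Taking $\bv=\bb^*-\widetilde\bb$, we conclude that $\gamma_0\ge M_{\bv}(\widetilde\bb)\ge\kappa_0\kappa_l\|\bv\|_2/2-\gamma_0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t5}}]
By (C3), $|v_j|\le\kappa\E|\bx^T\bv|$ for all $\bv$. The Hahn--Banach theorem in $L_1$ therefore gives functions $z_j(\bx)$ with $|z_j|\le\kappa$ and $\E z_j(\bx)x_l=I(j=l)$. Applying Lemma~\ref{l1} to each $z_j/\kappa$ shows that \eqref{lp} is feasible with probability at least $1-3/p$.

The matrix $Z$ depends only on $X$, and given $X$ the errors are independent and centered. Symmetrization and the sub-Gaussian maximal inequality give
\[\E\|Z^T\boldsymbol\epsilon\|_\infty\le2\kappa\sqrt{2\log(2p)}\,\E\|\boldsymbol\epsilon\|_2\le Cn\sigma\lambda_0 .\]
Let $S$ be the support of $\bb^*$. With probability at least $1-\delta$, \eqref{lp} holds, $\bb^*$ is feasible, and $\sum_{j\in S}w_j\le Cs$. Then $\bD=\check\bb-\bb^*$ satisfies $\|\bD\|_w\le2\|\bD_S\|_w\le Cs\|\bD\|_\infty$, and
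\[\|\bD\|_\infty\le\|Z^TX\bD/n\|_\infty+12\kappa\lambda_0\|\bD\|_w\le2C_3\sigma\lambda_0+Cs\lambda_0\|\bD\|_\infty .\]
Since $s\lambda_0\le\sqrt c$, the first bound follows. The second follows from $\|\bD\|_2^2\le\|\bD\|_\infty\|\bD\|_w\le Cs\|\bD\|_\infty^2$.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Applebaum, B., Barak, B. and Wigderson, A. (2010). Public-key cryptography from different assumptions. \emph{STOC}.

Bandeira, A., El Alaoui, A., Hopkins, S., Schramm, T., Wein, A. and Zadik, I. (2022). The Franz--Parisi criterion and computational trade-offs in high dimensional statistics. \emph{NeurIPS}.

Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. \emph{Ann. Statist.} 39.

Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099.

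Buhai, R.-D., Ding, J. and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. \emph{COLT}.

Cand\`es, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \emph{Ann. Statist.} 35.

Depersin, J. (2020). Robust subgaussian estimation with VC-dimension. arXiv:2004.11734.

Dhawan, A., Mao, C. and Wein, A. (2023). Detection of dense subhypergraphs by low-degree polynomials. Preprint.

Fan, J., Li, Q. and Wang, Y. (2014). Robust estimation of high-dimensional mean regression. arXiv:1410.2150.

Fan, J., Wang, W. and Zhu, Z. (2021). A shrinkage principle for heavy-tailed data: high-dimensional robust low-rank matrix recovery. \emph{Ann. Statist.} 49.

Hopkins, S. (2018). \emph{Statistical Inference and the Sum of Squares Method}. PhD thesis, Cornell University.

Huber, P. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35.

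Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15.

Juditsky, A. and Nemirovski, A. (2011). Accuracy guarantees for $\ell_1$-recovery. \emph{IEEE Trans. Inform. Theory} 57.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

Kunisky, D. (2024). Low coordinate degree algorithms I: universality of computational thresholds for hypothesis testing. Preprint.

Lecu\'e, G. and Lerasle, M. (2020). Robust machine learning by median-of-means: theory and practice. \emph{Ann. Statist.} 48.

Lecu\'e, G. and Mendelson, S. (2017). Sparse recovery under weak moment assumptions. \emph{J. Eur. Math. Soc.} 19.

Liu, C.-H. and Novikov, G. (2024). Robust sparse regression with non-isotropic designs. arXiv:2410.23937.

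Liu, L., Li, T. and Caramanis, C. (2019). High dimensional robust $M$-estimation: arbitrary corruption and heavy tails. arXiv:1901.08237.

Lugosi, G. and Mendelson, S. (2019). Regularization, sparse recovery, and median-of-means tournaments. \emph{Bernoulli} 25.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. \emph{Ann. Statist.} 43.

Mendelson, S. (2015). Learning without concentration. \emph{J. ACM} 62.

Oliveira, R. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields} 166.

Raskutti, G., Wainwright, M. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory} 57.

Sasai, T. and Fujisawa, H. (2024). Sparse linear regression when noises and covariates are heavy-tailed and contaminated by outliers. arXiv:2408.01336.

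Sun, Q., Zhou, W.-X. and Fan, J. (2020). Adaptive Huber regression. \emph{J. Amer. Statist. Assoc.} 115.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.

Wang, L. (2013). The $L_1$ penalized LAD estimator for high dimensional linear regression. \emph{J. Multivariate Anal.} 120.

Zhang, Y., Wainwright, M. and Jordan, M. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. \emph{COLT}.

Zhou, K., Zhang, X., Zhang, W. and Wang, D. (2026). Two-stage robust sparse gradient methods for regression under heavy-tailed designs. arXiv:2601.05669.
\par}

\end{document}
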